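\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\tref}{\theta^{\circ}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}

\title{Learning Calibrated Structured Prediction Cascades\\ at Dimension-Free Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A structured prediction cascade makes a complex model affordable by letting simpler models prune its state space. The usual training method has no guarantee of pruning well, even when good filters exist. We give a method with such a guarantee. Call a linear max-marginal filter $k$-calibrated if it always scores the correct output above its threshold and, roughly, favors clique assignments at most $k$ times as much as the data do. Suppose that each of $T$ levels admits such a filter on the unpruned output space, and that sparse inference is tractable. We then learn, in polynomial time, a cascade with filtering loss at most $\epsilon$ that keeps $O(kc\log(T/\epsilon))$ assignments at each level, where $c$ is the number of cliques. This bound does not involve the number $d$ of features or the size of the state space. The input distribution is arbitrary, margins may be exponentially small, and one input may have exponentially many possible outputs. Calibration cannot simply be dropped. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient learner of cascades of linear filters can guarantee to prune even one assignment safely, given only that some lossless filter keeps a $d^{-0.99}$ fraction of them.
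\end{abstract}

\section{Introduction}

The expressiveness of a structured model is limited by the cost of inference. A sequence model over an alphabet of size $K$ that looks at windows of length $T$ has $K^T$ states at each position. The structured prediction cascades of Weiss, Sapp and Taskar \cite{wst} avoid most of these states. Each level computes max-marginals under a linear model, discards the clique assignments that score poorly, and hands a sparse lattice to a richer model. The method has worked well for handwriting, human pose and parsing \cite{wst,rush}.

The learning problem posed in \cite{wst} is to keep as few assignments as possible, subject to a bound on the probability of losing the correct output. The algorithm given there minimizes a convex bound on that probability and tunes a threshold. Its generalization bounds show that the resulting filter behaves similarly on training and test data. They leave open whether it competes with the good filters in the class. \emph{If a cheap and accurate cascade exists, can we find one?}

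The difficulty is that a filter is a deliberately weak model. Even the best one ranks some wrong outputs above the correct output, possibly by a huge amount. An update that pushes those outputs down moves the learner away from the filter that it is trying to find.

We show that this difficulty can be overcome when the assignments that the reference filter strongly favors also occur in the data. An update that wrongly penalizes such an assignment is then repaid, in expectation, by the examples that use it. Our contributions are as follows.
\begin{itemize}
\item Section \ref{sec:model} makes this condition precise. We call it \emph{calibration}. It requires no parametric model of the labels.
\item Section \ref{sec:learning} gives the learning algorithm. It replaces the mean of the witnesses in the update of \cite{wst} by a balanced family of geometric averages. A wider cascade, used only in training, prevents errors from compounding across levels.
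\item Section \ref{sec:theory} states the guarantees. If every level is $k$-calibrated, a cascade of width $4kc\ln(22T/\epsilon)$ is learned in polynomial time (Theorem \ref{thm:main}). Without calibration, finding a cascade of linear filters within a factor $d^{1-\eta}$ of the best width is NP-hard under randomized reductions (Theorem \ref{thm:hard}).
\item Section \ref{sec:apps} applies the result to high-order chains, coarse-to-fine trees and ensembles for loopy graphs.
\end{itemize}

\section{Related Work}

\paragraph{Learning to search and prune.} Perceptron methods for beam search converge under margin assumptions \cite{laso,xu}. The closest is the beam-margin theorem of Xu, Fern and Yoon \cite{xu}. It lets some wrong candidates outrank the correct one, and its beam width grows with the ratio between their lead and the margin over the other candidates. Proposition \ref{prop:ex}(a) is a condition of that kind. In general, calibration leaves this ratio unbounded. The list Perceptron \cite{moran} assumes that the correct label is ranked first. The general theory of list learning \cite{cp} concerns sample size and not running time.

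\paragraph{Halfspaces with label noise.} Halfspaces can be learned under any input distribution with random \cite{bfkv,cohen} or Massart \cite{dgt,ckmy} label noise. We borrow three ideas from this work: outlier removal with a volume argument \cite{bfkv,dv}, cutting planes estimated from noisy examples \cite{cohen,ckmy}, and weights inversely proportional to current score gaps \cite{ckmy}. Those results have two labels. Here every output may have exponentially small probability, and the learner reaches the outputs only through max-marginal inference. The cut used for our training cascade plays the role of an approximate centerpoint \cite{clarkson}.

\paragraph{Hardness.} Minimizing the errors of a halfspace is hard to approximate \cite{abss}, and some hardness results survive when the learner may combine many halfspaces \cite{abfkp}. Theorem \ref{thm:hard} is a result of the latter type. Its gap comes from the recent theorem of Hair and Sahai on minimum distance \cite{hs}.

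\section{Calibrated Cascades}\label{sec:model}

Examples $(X,Y)$ are drawn independently from an unknown distribution. Each input $x$ has a finite output space $\cY$. Each of the $T$ levels has at most $c$ cliques. An \emph{assignment} $a$ is a clique together with a value for it, and every output \emph{uses} one assignment per clique. Each level also has a feature map $\f(x,y)\in\mathbb Z^d$ with $\|\f(x,y)-\f(x,y')\|\le R$, where $R\ge1$. We write $\theta(x,y)=\theta\cdot\f(x,y)$, and omit the level when it is clear.

\subsection{Filtering at a fixed width}

For $\cS\subseteq\cY$, the \emph{max-marginal} of $a$ is the largest score $\theta(x,y')$ of an output $y'\in\cS$ that uses $a$. A maximizer, chosen deterministically, is a \emph{witness} for $a$. Let $\tau_L(x;\theta,\cS)$ be the $(L+1)$-st largest max-marginal, or $-\infty$ if $\cS$ uses at most $L$ assignments. The filter of \emph{width} $L$ keeps the assignments whose max-marginals exceed $\tau_L$. This is the quantile threshold that \cite{wst} replaces by a convex function. Shrinking $\cS$ can only lower max-marginals, so
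\begin{equation}\label{eq:mono}
\cS\subseteq\cS'\quad\Longrightarrow\quad \tau_L(x;\theta,\cS)\le\tau_L(x;\theta,\cS').
\end{equation}

For a list $\cA$ of assignments of one level, let $\cS(\cA)$ be the set of outputs whose assignments at that level all lie in $\cA$. A cascade $\theta^1,\dots,\theta^T$ starts from $\cS^1=\cY$. Level $t$ filters $\cS^t$, keeps a list $\cA^t$, and passes on $\cS^{t+1}=\cS(\cA^t)$.

We assume \emph{tractable sparse inference}. That is, the max-marginals and witnesses of level $1$ on $\cY$, and of level $t+1$ on $\cS(\cA)$, can be computed in time polynomial in the sizes of $x$, $\theta$ and $\cA$.

As in \cite{wst}, level $t$ makes an \emph{error} on $(x,y)$ if $\theta^t(x,y)\le\tau_L(x;\theta^t,\cS^t)$. The \emph{filtering loss} of the cascade is the probability that some level makes an error. If none does, then by induction on $t$ every assignment of $y$ is kept at every level.

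\subsection{Calibration}

A \emph{reference filter} for a level consists of $\tref\in\mathbb Z^d$ with $\|\tref\|\le B$, where $B\ge1$, and an arbitrary integer threshold $\tau^\circ(x)$. Both are unknown to the learner, and the threshold need not be computable. For a fixed $x$, define
\[
e(y)=\tref(x,y)-\tau^\circ(x),\qquad
e(a)=\max_{y\in\cY\text{ uses }a}e(y),\qquad
\bar e(a)=\E\big[\ind{Y\text{ uses }a}\,e(Y)\mid x\big].
\]
We call $e$ the \emph{excess}, and say that $a$ \emph{survives} if $e(a)>0$. Thus $e(a)$ measures how much the filter favors $a$, and $\bar e(a)$ measures how much of that excess the data realize.

\begin{defn}[Calibration]
Let $k$ be a positive integer. A level is \emph{$k$-calibrated} if it has a reference filter such that, almost surely, $e(Y)>0$ and
\begin{equation}\label{eq:cal}
\sum_a b(a)\le kc\,e(Y),\qquad\text{where } b(a)=\big[e(a)-k\,\bar e(a)\big]_+ .
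\end{equation}
\end{defn}

A level with at most $m$ values per clique is always $m$-calibrated, by taking $\tref=0$ and $\tau^\circ=-1$. The next proposition gives cases in which $k$ is governed by the survivors.

\begin{prop}[Sources of Calibration]\label{prop:ex}
Suppose that $e(Y)>0$ almost surely. Then \eqref{eq:cal} holds at every $x$ that satisfies one of the following.
\begin{enumerate}
\item[(a)] For some $\alpha>0$, at most $\alpha kc$ assignments survive, and $e(Y)\ge\alpha\max_y e(y)$ almost surely.
\item[(b)] For each survivor $a$, with probability at least $2/k$ given $x$, the output $Y$ uses $a$ and $e(Y)\ge e(a)/2$.
\item[(c)] Outputs are the paths of a layered graph, assignments are its edges, and features add along paths. Every path of survivors has nonnegative excess. Any two edges of such a path, equal or not, are both used by $Y$ with probability at least $1/k$ given $x$.
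\end{enumerate}
\end{prop}
\begin{proof}
In (a), $\sum_a b(a)\le\alpha kc\max_y e(y)\le kc\,e(Y)$. In (b), every $b(a)$ is zero. In (c), let $w$ be a best path through a survivor $a$. Weight the paths through $a$ by their probabilities. This gives a flow on surviving edges that is at least $1/k$ on each edge of $w$. Subtract $1/k$ along $w$, and decompose the remainder into paths of survivors. Total excess is linear in the flow, so $\bar e(a)\ge e(w)/k=e(a)/k$ and $b(a)=0$.
\end{proof}

In (b) and (c), the correct output may have a tiny excess while other outputs have enormous ones. The number of such competitors, however, is bounded.

\begin{lem}[Few Rivals]\label{lem:rivals}
At a $k$-calibrated level, almost surely at most $2kc$ assignments have $e(a)\ge e(Y)$.
\end{lem}
\begin{proof}
Let $\pi(a)$ be the probability given $x$ that $a$ is used. Then $\bar e(a)\le\pi(a)e(a)$. If $e(a)\ge e(Y)$, dividing $e(a)\le k\bar e(a)+b(a)$ by $e(a)$ gives $1\le k\pi(a)+b(a)/e(Y)$. Sum over these $a$, using $\sum_a\pi(a)\le c$ and \eqref{eq:cal}.
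\end{proof}

\section{Learning Calibrated Cascades}\label{sec:learning}

We search for $\theta$ with the ellipsoid method. Whenever the current $\theta$ makes many errors, we must supply a \emph{cut}: a vector $u\ne0$ with $\theta\cdot u\le0$ and $\theta'\cdot u\ge0$ for all $\theta'$ near $\tref$.

\subsection{Learning one level}

Fix a target loss $\epsilon\in(0,1)$ and a rule $x\mapsto\cS(x)$ that supplies the lattices. Set
\[
\kappa=4kc,\qquad p=1+\lceil\kappa\ln(8/\epsilon)\rceil,\qquad n=p+\kappa-1,\qquad \rho=(1-1/\kappa)^{p-1}\le\epsilon/8 .
\]
The width will be $L=n-1\le4kc\ln(22/\epsilon)$.

Consider an input whose lattice uses at least $n$ assignments, since other inputs cause no errors. Let $a_1,\dots,a_n$ be the top assignments under $\theta$, with ties broken in a fixed order. Let $s_1\ge\dots\ge s_n$ be their max-marginals and $w_1,\dots,w_n$ their witnesses. An error means that $\theta(x,y)\le s_n$.

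For $i\le p$, \emph{window} $i$ consists of the ranks $i,\dots,n$. It carries the probability weights
\[
q^i_j=\frac1\kappa\Big(1-\frac1\kappa\Big)^{\min(j,p)-i}\in\Big[\frac\rho\kappa,\frac1\kappa\Big],\qquad i\le j\le n .
\]
Each window has an update vector and a set of labels that trigger it:
\[
g_i(y)=\f(x,y)-\sum_{j=i}^n q^i_j\,\f(x,w_j),\qquad
E_i=\{y:\ \theta(x,y)\le s_i\ \text{ or $y$ uses one of }a_i,\dots,a_n\}.
\]
For $y\in\cS(x)$ the second condition implies the first, so $y\in E_i$ exactly when $\theta(x,y)\le s_i$.

Updates are made on correctly filtered examples as well as on errors. This repays the penalty on surviving witnesses, and it makes each update point toward $\tref$ on average.

\begin{lem}[Repayment]\label{lem:gain}
Suppose that the level is $k$-calibrated, and put $\gamma=\rho/(2\kappa)$. For almost every $x$, and each $i$ with $\Pr(Y\in E_i\mid x)>0$, let $\omega$ be the difference between the largest and smallest of $e(w_i),\dots,e(w_n)$. Then there is a function $Z$ such that almost surely
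\[
\tref\cdot g_i(Y)\ge Z(Y),\qquad |Z(Y)|\le1+\omega,\qquad \E[Z(Y)\mid x,\,Y\in E_i]\ge\gamma(1+\omega).
\]
\end{lem}

Updates on correct examples can also point toward $\theta$, which a cut must not do. We weight the windows so that this effect almost cancels. Call the input \emph{tied} if $s_p=s_n$. For an untied input, $\mu_i=\sum_jq^i_js_j$ is less than $s_i$, and we define
\begin{equation}\label{eq:lambda}
\lambda_1=\frac{\rho}{s_1-\mu_1},\qquad
\lambda_i=(\lambda_1+\dots+\lambda_{i-1})\,\frac{s_{i-1}-s_i}{s_i-\mu_i}\quad(2\le i\le p).
\end{equation}

\begin{lem}[Balancing]\label{lem:balance}
Let the input be untied and let $s\in\mathbb R$. If $I$ is obtained from $\{i\le p: s\le s_i\}$ by omitting $h$ indices, then
\[
\sum_{i\in I}\lambda_i(s-\mu_i)\le\rho-\ind{s\le s_n}+\kappa h .
\]
\end{lem}

Note that $\theta\cdot g_i(y)=\theta(x,y)-\mu_i$. An error therefore contributes at most $\rho-1$ to $\theta\cdot u$, and a correct example at most $\rho$. Since $\rho$ falls exponentially with the width, the width needs to be only logarithmic in $1/\epsilon$. Lemmas \ref{lem:gain} and \ref{lem:balance} are proved in Appendix \ref{app}.

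The weights can vary over exponentially many scales, so a single example could dominate the sum of the updates. We prevent this by outlier removal in the style of \cite{bfkv,dv}.

\begin{lem}[Trimming]\label{lem:trim}
Let $M_1,M_2,\dots$ be finitely many positive semidefinite $D\times D$ matrices, and let $\beta,\xi>0$. Let $A$ be $\xi I$ plus the sum of the matrices not yet deleted. While some remaining $M_l$ has $\operatorname{tr}(A^{-1}M_l)>\beta$, delete the first such matrix. At most $(D/\beta)\ln(1+\sum_l\operatorname{tr}M_l/\xi)$ matrices are deleted, and at the end each remaining one satisfies $M_l\preceq\beta A$.
\end{lem}
\begin{proof}
The eigenvalues $\sigma_j$ of $A^{-1/2}M_lA^{-1/2}$ lie in $[0,1)$ and sum to $\operatorname{tr}(A^{-1}M_l)$. This gives the last claim. A deletion multiplies $\det A$ by $\prod_j(1-\sigma_j)\le\exp(-\beta)$, and $\det A$ always lies between $\xi^D$ and $(\xi+\sum_l\operatorname{tr}M_l)^D$.
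\end{proof}

To a term $\lambda g_i(y)$ we attach the block diagonal matrix of order $d+1$
\begin{equation}\label{eq:M}
M=\lambda^2\operatorname{diag}\Big(1,\ \sum_{j=i}^n v_jv_j^\top\Big),\qquad v_j=\f(x,w_j)-\f(x,w_n).
\end{equation}
This matrix does not involve $y$, so trimming does not bias the labels of the remaining terms. Algorithm \ref{alg} assembles these steps. Its parameters $J$, $N$ and $\beta$ are set in the appendix.

\begin{algorithm}[t]
\caption{Learning one level.}\label{alg}
\begin{algorithmic}
\FOR{at most $J$ rounds}
\STATE Get $\theta$ from the ellipsoid method, and draw $N$ fresh examples.
\STATE If fewer than $\epsilon N/2$ of them are errors, return $\theta$.
\STATE For each untied example and each $i\le p$ with $\lambda_i>0$ and $y\in E_i$, put the term $\lambda_ig_i(y)$ in group $i$.
\STATE For each tied example with $y\in E_p$, put the term $g_p(y)$, of weight $\lambda=1$, in group $0$.
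\STATE Trim each group separately, using the matrices \eqref{eq:M} and $\xi=\lambda_{\min}^2/(1+B^2)$, where $\lambda_{\min}$ is the least weight in the group.
\STATE Let $u_0$ be the sum of what remains of group $0$, and $u_+$ the sum of what remains of the other groups.
\STATE Give the ellipsoid method a nonzero $u\in\{u_0,u_+\}$ with $\theta\cdot u\le0$. Abort if there is none.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{prop}[One Level]\label{prop:one}
Suppose that the level is $k$-calibrated. There is a number $N_1$, independent of $\cS$ and polynomial in $k,c,d,\log(2BR),1/\epsilon$ and $\log(2/\delta)$, with the following property. Algorithm \ref{alg} uses at most $N_1$ examples and, with probability at least $1-\delta-N_1\Pr(Y\notin\cS(X))$, returns $\theta$ such that
\[
\Pr\big(\theta(X,Y)\le\tau_L(X;\theta,\cS(X))\big)\le\epsilon .
\]
It makes one inference call per example and otherwise runs in polynomial time.
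\end{prop}

\subsection{Learning the whole cascade}

Proposition \ref{prop:one} needs lattices that lose the correct output much less often than $\epsilon$. If each level were trained on the output of the previous one, the required accuracy would grow at every step back through the cascade, and the bounds would not be polynomial in $T$. We therefore first learn a wider cascade, the \emph{scaffold}, whose errors do not compound.

\begin{lem}[Scaffold]\label{lem:scaffold}
Suppose that all levels are $k$-calibrated. A cascade of width $O(dkc\log(2dkcBR))$ and filtering loss at most $\zeta$ can be learned with probability $1-\delta$, in time polynomial in the input size and in $T,k,c,d,\log(2BR),1/\zeta$ and $\log(2/\delta)$.
\end{lem}

We then learn the narrow levels in order. Level $1$ is trained on $\cY$. Level $t+1$ is trained on $\cS(\cA^t\cup\tilde\cA^t)$, where $\cA^t$ is the list kept by the narrow levels learned so far and $\tilde\cA^t$ is the list kept by the scaffold. The scaffold is discarded after training.

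\section{Analysis}\label{sec:theory}

\begin{thm}\label{thm:main}
Suppose that sparse inference is tractable and that each of the $T$ levels is $k$-calibrated. Given $k,B,R$ and $\epsilon,\delta\in(0,1)$, the algorithm of Section \ref{sec:learning} returns, with probability at least $1-\delta$, a cascade with filtering loss at most $\epsilon$ and width
\[
L\le 4kc\,\ln(22T/\epsilon).
\]
Its sample size and running time are polynomial in the maximum input size and in $T$, $k$, $c$, $d$, $\log(2BR)$, $1/\epsilon$ and $1/\delta$.
\end{thm}

The dependence on $kc$ is necessary. Let $c$ variables each be uniform on $k$ of their values. Give every other value the score $-1$ and take $\tau^\circ=-1$. This level is $k$-calibrated, and any list that covers $Y$ with probability $1/2$ has at least $kc/2$ entries.

The next theorem shows that a narrow lossless reference filter is not enough without \eqref{eq:cal}. It allows the learner any polynomial number of filters on the given features, and any thresholds.

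\begin{thm}\label{thm:hard}
Fix $\eta\in(0,1)$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider distributions over chains of length four, with forbidden transitions, for which some reference filter has zero filtering loss and always keeps at most a fraction $d^{\eta-1}$ of the assignments. No randomized polynomial-time learner outputs, for every such distribution, a list of parameter vectors with the following property. With probability at least $1/100$ over the learner and a fresh example $(x,y)$, some cascade of max-marginal filters built from these vectors removes at least one assignment and keeps those of $y$. This holds even if the order of the filters and their thresholds may depend on $(x,y)$.
\end{thm}

Both theorems are proved in Appendix \ref{app}.

\section{Applications}\label{sec:apps}

We consider the three architectures of \cite{wst}, assuming in each case that every level is $k$-calibrated.

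\subsection{Linear chains}
Let outputs be sequences of length $\ell$ over $K$ symbols. The cliques of level $t$ are the blocks of $t$ consecutive positions, and the features add over cliques. Each assignment in the next lattice extends a kept block by one symbol, so there are at most $KL$ of them. Forward and backward passes give all max-marginals. The learned cascade thus evaluates $O(TK\ell k\log(T/\epsilon))$ clique scores per input, where unpruned inference at the last level evaluates $(\ell-T+1)K^T$. Training is polynomial in $T$ as well.

\subsection{Coarse-to-fine trees}
Let the cliques be the $c$ variables of a tree model, and let each kept state split in two at the next level. Every level after the first has at most $2L$ states, and so evaluates $O(k^2c^2\log^2(T/\epsilon))$ pairwise scores. The resolution meanwhile grows by a factor $2^{T-1}$.

\subsection{Loopy graphs}
An ensemble filter \cite{wst} scores an assignment by the sum of its max-marginals in several tractable sub-models. Concatenate the parameters and the features of the sub-models, and take a witness to be a tuple with one witness from each. Define $e(a)$ by the summed max-marginals on $\cY$, and let $R$ bound the feature differences of tuples too. Our proofs use only the following properties:
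\begin{itemize}
\item the score of $a$ equals the score of its witness $w$, and $e(w)\le e(a)$;
\item the score of $a$ is at least that of every output in $\cS$ that uses $a$;
\item the score of $a$ is monotone in $\cS$.
\end{itemize}
All three hold for ensembles. Theorem \ref{thm:main} therefore applies, with inference in the sub-models only.

\section{Conclusion}

Calibrated cascades of any depth can be learned in polynomial time, at a width that does not depend on the number of features. Without calibration, a factor nearly linear in that number is unavoidable for cascades of linear filters, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Theorem \ref{thm:main} has limits. Each reference filter must be lossless and calibrated on the unpruned space, so it cannot rely on earlier pruning. The width is the same for all inputs. The training time is a large polynomial, and we have not tested the method in practice. Theorem \ref{thm:hard} does not cover learners that construct new features.

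\appendix
\section{Proofs of Theorems \ref{thm:main} and \ref{thm:hard}}\label{app}

We use Hoeffding's inequality, the Chernoff bound and two further results.

\begin{fact}[Central-cut ellipsoid method {\cite[Section 3.2]{gls}}]\label{fact:ell}
Given $0<r\le1\le B'$, there is a deterministic procedure that proposes points $\theta\in\mathbb Q^d$ and after each one receives a rational $u\ne0$ with $\theta\cdot u\le0$. Suppose that all replies satisfy $\theta'\cdot u\ge0$ on a fixed ball of radius $r$ inside $\{\|\theta'\|\le B'\}$. Then there are fewer than $J=O(d^2\log(2dB'/r))$ replies. The proposals have bit length polynomial in $d$ and $\log(2B'/r)$, and each step takes polynomial time.
\end{fact}

\begin{fact}[Hair and Sahai {\cite[Theorem 1.6]{hs}}, over $\mathbb Q$]\label{fact:hs}
Fix $\alpha\in(0,1)$. Given an integer matrix $H$ with $d$ columns and a positive integer $r$, it is NP-hard to distinguish the following cases. YES: some nonzero vector in $\ker H$ has at most $r$ nonzero entries. NO: every nonzero vector in $\ker H$ has more than $d^{1-\alpha}r$ nonzero entries.
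\end{fact}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
All sums run over $j=i,\dots,n$. Write $e_j=e(w_j)$, $q_j=q^i_j$ and $m=\max_je_j$. Let $e_{\min}\ge1$ be the least excess of an output with positive probability given $x$. Define
\[
Z(y)=\min\{e(y),m+1\}-\sum_jq_je_j .
\]
Since $\tref\cdot g_i(y)=e(y)-\sum_jq_je_j$, the first claim holds. Clearly $Z\le1+\omega$. The window has at least $\kappa>2kc$ assignments, and $e_j\le e(a_j)$. Lemma \ref{lem:rivals} therefore gives $e(Y)>\min_je_j$, and so $Z(Y)\ge-\omega$.

It remains to bound the expectation. If $m<e_{\min}$, then $m+1\le e(Y)$ by integrality, and
\[
Z(Y)=1+\sum_jq_j(m-e_j)\ge1+\rho\omega/\kappa\ge\gamma(1+\omega).
\]

Now let $m\ge e_{\min}$, and put $\tilde e=\min\{e(Y),m\}\ge e_{\min}$. Take $j$ with $e_j>0$, and multiply the inequality $e(a_j)\le k\bar e(a_j)+b(a_j)$ by $e_j/e(a_j)\le1$. When $Y$ uses $a_j$ we have $e(Y)\le e(a_j)$, and hence $e(Y)e_j/e(a_j)\le\min\{e(Y),e_j\}\le\tilde e$. Thus
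\[
e_j\le k\,\E\big[\ind{Y\text{ uses }a_j}\,\tilde e\mid x\big]+b(a_j).
\]
An output uses at most $c$ of the $a_j$, and it uses none unless it lies in $E_i$. Summing over $j$ and applying \eqref{eq:cal},
\[
\sum_j[e_j]_+\le kc\,\E\big[\ind{Y\in E_i}\,\tilde e\mid x\big]+kc\,e_{\min}\le\frac\kappa2\,\E[\tilde e\mid x,\,Y\in E_i].
\]
Since $\rho/\kappa\le q_j\le1/\kappa$, it follows that
\[
\E[Z\mid x,\,Y\in E_i]\ge\frac2\kappa\sum_j[e_j]_+-\frac1\kappa\sum_j[e_j]_++\frac\rho\kappa\sum_j[-e_j]_+\ge\frac\rho\kappa\sum_j|e_j| .
\]
The last sum is at least $\omega$ and at least $m\ge1$. It is therefore at least $(1+\omega)/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
Let $D_j=\sum_{i\le\min(j,p)}\lambda_i(s_j-\mu_i)$. By \eqref{eq:lambda}, $D_1=\rho$, and for $2\le j\le p$,
\[
D_j-D_{j-1}=\lambda_j(s_j-\mu_j)-(\lambda_1+\dots+\lambda_{j-1})(s_{j-1}-s_j)=0 .
\]
The weights $\lambda_i$ are nonnegative, so $\rho=D_1=\dots=D_p\ge\dots\ge D_n$. The distribution $q^i$ is $q^1$ conditioned on $j\ge i$. Hence
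\[
\sum_jq^1_jD_j=\sum_i\lambda_i\sum_{j\ge i}q^1_j(s_j-\mu_i)=0 .
\]
The ranks below $p$ have total mass $1-\rho$, and each of the last $\kappa$ ranks has mass $\rho/\kappa$. So $D_p,\dots,D_n$ have average $\rho-1$, which gives $-\kappa\le D_n\le\rho-1$. Each summand $\lambda_i(s_n-\mu_i)$ of $D_n$ is nonpositive, and so is at least $-\kappa$. Consequently $\lambda_i(s_j-\mu_i)\ge-\kappa$ for all $i$ and $j$.

If $s>s_1$, the sum in the lemma is empty. Otherwise let $j$ be the largest index with $s\le s_j$. Replacing $s$ by $s_j$ can only increase each term, so the sum is at most $D_j+\kappa h$. Finally, $j=n$ when $s\le s_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Apply Fact \ref{fact:ell} with $r=\gamma/(2R)$ and $B'=B+1$. This fixes $J$. Set
\[
\beta=\frac{\gamma^2}{80n\,\lceil\ln(2J(p+1)/\delta)\rceil}.
\]
By \eqref{eq:lambda}, each partial sum $\lambda_1+\dots+\lambda_i$ is a product of at most $p$ rationals of polynomial bit length. So the weights have polynomial bit length, independently of $N$ and $\cS$. By Lemma \ref{lem:trim}, each group loses at most $Q=Q_0\ln(2N)$ terms, for a polynomial $Q_0$ that does not involve $N$. Choose a polynomial $N$ with
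\[
N>8\kappa pQ/\epsilon\qquad\text{and}\qquad\exp(-\epsilon N/8)\le\delta/(2J),
\]
and let $N_1=JN$. Consider one round, conditioned on the past.

\emph{Step 1: the sums point toward $\tref$.} Fix a group. Condition on all the inputs and on which examples put a term in this group. This determines the weights, the matrices and the trimming. The labels of the remaining terms are independent, and each has its law given $x$ and $Y\in E_i$, where $i$ is the window of the group.

Suppose that some term remains. For term $l$ with weight $\lambda_{(l)}$, let $Z_l$ and $\omega_l$ be as in Lemma \ref{lem:gain}, and let $h_l=\lambda_{(l)}(1+\omega_l)$. With $z=(1,\tref)$,
\[
z^\top M_lz=\lambda_{(l)}^2\Big(1+\sum_{j=i}^n\big(e(w_j)-e(w_n)\big)^2\Big).
\]
The inner sum lies between $\omega_l^2/4$ and $n\omega_l^2$, so $h_l^2/5\le z^\top M_lz\le nh_l^2$. Also $\xi\|z\|^2\le\lambda_{\min}^2\le h_l^2$. With sums and maxima over the remaining terms, Lemma \ref{lem:trim} gives
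\[
\max_lh_l^2\le5\beta\Big(\xi\|z\|^2+n\sum_lh_l^2\Big)\le10\beta n\,\max_lh_l\sum_lh_l .
\]
Therefore $\sum_lh_l^2\le\max_lh_l\sum_lh_l\le10\beta n(\sum_lh_l)^2$.

The variables $\lambda_{(l)}Z_l$ are independent, lie in $[-h_l,h_l]$ and have means at least $\gamma h_l$. By Hoeffding's inequality, their sum is below $\frac\gamma2\sum_lh_l$ with probability at most
\[
\exp\Big(-\frac{\gamma^2(\sum_lh_l)^2}{8\sum_lh_l^2}\Big)\le\exp\Big(-\frac{\gamma^2}{80\beta n}\Big)\le\frac{\delta}{2J(p+1)} .
\]
Take a union bound over the $p+1$ groups, and note that $\|g_i(y)\|\le R$. With probability at least $1-\delta/(2J)$, both $u=u_0$ and $u=u_+$ satisfy
\begin{equation}\label{eq:valid}
\tref\cdot u\ge\frac\gamma2\sum_{l\text{ in }u}\lambda_{(l)}\ge\frac{\gamma}{2R}\|u\| .
\end{equation}
Then $\theta'\cdot u\ge0$ on the ball of radius $r$ around $\tref$. Moreover, $u\ne0$ whenever $u$ contains a term.

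\emph{Step 2: one of the sums is a cut.} Suppose that \eqref{eq:valid} holds, that every sampled $y$ lies in $\cS(x)$, and that there are at least $\epsilon N/2$ errors.

If at least $\epsilon N/4>Q$ errors are tied, then each of them puts a term in group $0$, so $u_0\ne0$. Every term in that group has $\theta\cdot g_p(y)=\theta(x,y)-s_p\le0$. Hence $\theta\cdot u_0\le0$.

Otherwise at least $\epsilon N/4$ errors are untied. Apply Lemma \ref{lem:balance} to each untied example, with $s=\theta(x,y)$ and with the trimmed terms omitted. At most $pQ$ terms are omitted in total, so
\[
\theta\cdot u_+\le\rho N-\epsilon N/4+\kappa pQ<0 .
\]

\emph{Step 3: termination.} If the error probability of $\theta$ exceeds $\epsilon$, the Chernoff bound shows that the round returns $\theta$ with probability at most $\exp(-\epsilon N/8)\le\delta/(2J)$. Now take a union bound over rounds and examples. Except with probability $\delta+N_1\Pr(Y\notin\cS(X))$, every round either returns a good $\theta$ or supplies a valid cut. By Fact \ref{fact:ell}, fewer than $J$ rounds supply cuts.
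\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scaffold}]
Put $k'=2kc$ and $B'=2B+1$. Choose $n'=O(dk'\log(2dk'BR))$ with
\[
n'>k'+d(2k'+2)\ln(1+n'R^2B'^2).
\]
Use width $n'-1$, and run one ellipsoid method for each level. Its target is the ball of radius $1/R$ around that level's $2\tref$.

Suppose that a level with parameters $\theta$ makes an error on $(x,y)$. Its top $n'$ witnesses give vectors $v_j=\f(x,y)-\f(x,w_j)$ with $\theta\cdot v_j\le0$. Call $j$ good if $\tref\cdot v_j\ge1$. By Lemma \ref{lem:rivals} and integrality, all but $k'$ indices are good. This holds whatever the earlier levels did.

Trim the matrices $v_jv_j^\top$ with $\beta=1/(2k'+2)$ and $\xi=1/B'^2$. Let $u$ be the sum of the remaining $v_j$, so that $\theta\cdot u\le0$. More than $k'$ indices remain, and so a good one does.

Take $\theta'$ in the target ball. For the remaining indices, let $z_j=\theta'\cdot v_j$ and $\bar z=\max_j|z_j|$. Good indices have $z_j\ge1$, so $\bar z\ge1$. Lemma \ref{lem:trim} gives $\bar z^2\le\beta(1+\sum_jz_j^2)$, and hence $\sum_jz_j^2\ge(2k'+1)\bar z^2$. It follows that
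\[
\theta'\cdot u\ge\frac1{\bar z}\sum_{j\text{ good}}z_j^2-k'\bar z\ge(k'+1)\bar z-k'\bar z>0 .
\]
Thus every error yields a valid cut.

Draw examples one at a time, and update the first level that errs. By Fact \ref{fact:ell}, at most $U=O(Td^2\log(2dBR))$ cascades are ever tried. Stop when one of them handles $\lceil\zeta^{-1}\ln(U/\delta)\rceil$ consecutive examples without error. A cascade with loss above $\zeta$ does so with probability at most $\delta/U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $N_1$ and $L$ come from Proposition \ref{prop:one} with loss $\epsilon/T$ and confidence parameter $\delta/(3T)$. Then $L\le4kc\ln(22T/\epsilon)$. Learn a scaffold with loss $\zeta=\delta/(3TN_1)$ and failure probability $\delta/3$.

Train the narrow levels on fresh examples. Once the scaffold and the earlier levels are fixed, the training lattice of level $t$ is a function of $x$, given by a list of polynomial size. It contains $Y$ whenever the scaffold makes no error. So, except with probability $2\delta/(3T)$, level $t$ has error probability at most $\epsilon/T$ on its training lattice.

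The lattice $\cS^t$ of the narrow cascade is contained in the training lattice. By \eqref{eq:mono}, an error on $\cS^t$ is also an error on the training lattice. Union bounds over the levels give loss at most $\epsilon$ and failure probability at most $\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

Take an instance $(H,r)$ of Fact \ref{fact:hs} with $\alpha=\eta/5$, and let $\sigma$ be its bit length. If $r\ge d^\alpha$, the NO case means that $\ker H=0$, which is easy to test. So let $r<d^\alpha$. If $d$ is bounded or $\sigma>2^{d^{2\alpha}}$, we can try all supports of size at most $r$ in polynomial time. We may therefore assume that $d$ is large and $\sigma\le2^{d^{2\alpha}}$. Put $\Delta=\lfloor d^{1-\alpha}r\rfloor$ and $t=\lceil d^{1+3\alpha}/\Delta\rceil$.

Suppose that the columns of $H$ indexed by a set $G$ are independent. Then the rows of $H$ and the unit vectors $\mathbf e_i$, $i\notin G$, span $\mathbb R^d$. Cramer's rule gives an efficiently computable integer $W$, the same for all such $G$, with
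\begin{equation}\label{eq:cramer}
\|\theta\|_1\le W\max\Big\{\|H\theta\|_\infty,\ \max_{i\notin G}|\theta_i|\Big\}\qquad\text{for all }\theta .
\end{equation}

\emph{The distribution.} Draw $g\in\{\pm1\}^d$ uniformly, once. To generate an example, draw $i_1,\dots,i_t$ independently and uniformly from $\mathbb Z_d$. For $b\in\mathbb Z_d$, let $I_b$ be the list $b+i_1,\dots,b+i_t$.

The chain has four variables, each of which is a clique, and the features add over variables. The values are divided into $d+1$ branches, and transitions between different branches are forbidden. One branch has a single value for each variable, with zero features. It is the correct output $y$. In branch $b\in\mathbb Z_d$, the first variable has one value, with feature vector $-g$. Each of the other three variables has one value for each entry of the list
\[
V_b=\big(\pm Wh:\ h\text{ a row of }H;\quad \pm W\mathbf e_i:\ i\in I_b\big).
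\]
Examples can be sampled in polynomial time.

\emph{The test.} Run the learner for its time bound, and draw a fresh example. Accept if one of its vectors gives some assignment a negative max-marginal on the full lattice. The assignments of $y$ always have max-marginal $0$. If a cascade removes something and keeps them, then its first level to remove anything acts on the full lattice with a negative threshold. So the test accepts whenever the learner succeeds.

\emph{YES instances.} Let $\tref$ be a nonzero integer kernel vector with at most $r$ nonzero entries. It can be chosen with polynomial bit length. With probability at least $1/2$ we have $g\cdot\tref\ne0$, and after a change of sign $g\cdot\tref\ge1$. Use the threshold $-1$. The correct output has score $0$, so the loss is zero.

If $I_b$ misses the support of $\tref$, every output in branch $b$ has score at most $-1$, and the whole branch is pruned. At most $tr$ lists $I_b$ meet the support. The fraction of assignments kept is therefore at most
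\[
(tr+1)/d\le(2d^{4\alpha}+d^\alpha+1)/d\le d^{\eta-1}.
\]
The learner's promise holds, so the test accepts with probability at least $1/200$.

\emph{NO instances.} Now any $\Delta$ columns of $H$ are independent. Fix a vector $\theta$ in the learner's list, and let $G$ index its $\Delta$ coordinates of largest absolute value. Let $m_b=\max_{v\in V_b}\theta\cdot v$. If $I_b$ meets $G$, then \eqref{eq:cramer} gives $m_b\ge\|\theta\|_1\ge|g\cdot\theta|$.

Fixing one variable in branch $b$ leaves at least two of the last three variables free to score $m_b$. The third scores at least $-m_b$, because $V_b$ is symmetric. So every max-marginal in the branch is at least $m_b-g\cdot\theta\ge0$.

The list $I_b$ misses $G$ with probability at most $\exp(-t\Delta/d)\le\exp(-d^{3\alpha})$. There are $d$ branches and at most $\sigma^{O(1)}\le2^{O(d^{2\alpha})}$ vectors. Hence the test accepts with probability $o(1)$.

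Repeating the experiment decides the problem of Fact \ref{fact:hs} with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

\begin{thebibliography}{99}
\bibitem{abfkp} M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans and T. Pitassi. The complexity of properly learning simple concept classes. \emph{JCSS}, 74, 2008.
\bibitem{abss} S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{JCSS}, 54, 1997.
\bibitem{bfkv} A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 22, 1998.
\bibitem{cp} M. Charikar and C. Pabbaraju. A characterization of list learnability. In \emph{Proc. STOC}, 2023.
\bibitem{ckmy} S. Chen, F. Koehler, A. Moitra and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. In \emph{Proc. NeurIPS}, 2020.
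\bibitem{clarkson} K. Clarkson, D. Eppstein, G. Miller, C. Sturtivant and S.-H. Teng. Approximating center points with iterated Radon points. \emph{Int. J. Comput. Geom. Appl.}, 6, 1996.
\bibitem{cohen} E. Cohen. Learning noisy perceptrons by a perceptron in polynomial time. In \emph{Proc. FOCS}, 1997.
\bibitem{laso} H. Daum\'e III and D. Marcu. Learning as search optimization: Approximate large margin methods for structured prediction. In \emph{Proc. ICML}, 2005.
\bibitem{dgt} I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In \emph{Proc. NeurIPS}, 2019.
\bibitem{dv} J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. \emph{JCSS}, 68, 2004.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{hs} I. M. Hair and A. Sahai. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. Preprint, arXiv:2612.12869, 2026.
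\bibitem{moran} S. Moran, O. Sharon, I. Tsubari and S. Yosebashvili. List online classification. In \emph{Proc. COLT}, 2023.
\bibitem{rush} A. Rush and S. Petrov. Vine pruning for efficient multi-pass dependency parsing. In \emph{Proc. NAACL}, 2012.
\bibitem{wst} D. Weiss, B. Sapp and B. Taskar. Structured prediction cascades. arXiv:1208.3279, 2012.
\bibitem{xu} Y. Xu, A. Fern and S. Yoon. Learning linear ranking functions for beam search with application to planning. \emph{JMLR}, 10, 2009.
\end{thebibliography}

\end{document}
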